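# Class Prior Estimation with Biased Positives and Unknown Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Delano, Sharma and Radivojac proved that the class prior is identifiable from biased positives and unlabeled examples when the bias reweights finitely many kernels with disjoint supports. Their theorem takes the kernels as known and requires irreducibility with respect to each one. We remove both requirements when the posterior is continuous and positive on a connected domain. Ordinary irreducibility then determines the prior, both class-conditional distributions and the bias, whatever the number and shape of the kernels. Without continuity, the data give only a lower bound on the prior. We also determine, up to constant factors, how many labeled positives estimation requires. For a $\beta$-smooth posterior in $d$ dimensions, the optimal error under irreducibility is of order $(\log n/n)^{\beta/(2\beta+d)}$, the same as with unbiased positives. With a purely positive cube of fixed size and enough unlabeled data, it is of order $(\log n/n)^{\beta/(2\beta+1)}$ in every dimension.

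## Introduction

In positive-unlabeled learning, a sample of known positives is accompanied by a sample from the whole population, and no example is marked negative (Elkan and Noto 2008). The fraction of positives in the population, called the class prior, is needed to turn classifier scores into probabilities. Its identifiability is well understood when the labeled positives are representative (Blanchard, Lee, and Scott 2010; Jain et al. 2016).

Often they are not. A disease registry, for example, records cases at rates that change with age limits for screening and with administrative borders. Jain et al. (2020) modeled such bias as a reweighting of kernels with disjoint supports and proved identifiability for known kernels. Their algorithm obtains kernels by clustering, and they left open how to find a partition that satisfies their assumptions.

Other approaches also need substantial information about the bias or the classes. Sanderson and Scott (2014) and Garg, Balakrishnan, and Lipton (2022) allow overlapping components, but need a sample from each. Bekker, Robberechts, and Davis (2019) let selection depend on a specified subset of the features. Gerych et al. (2022) require separated classes or a functional form for selection, and Liu et al. (2025) use a parametric density ratio.

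In this work, the kernels are unknown. In the registry example, the risk of disease varies continuously while the recording rate jumps, and this difference separates the two. We obtain three results.

1. Theorem 1 extends all four statements of the theorem of Jain et al. (2020) to unknown kernels, under weaker irreducibility. It assumes continuity only where the kernels are unknown, so it contains their theorem.
2. Theorem 2 shows that continuity and disjointness cannot be dropped, and finds the smoothness at which infinitely many kernels become admissible.
3. Theorem 3 makes identifiability quantitative. Its upper and lower bounds on the number of labeled examples match, including the logarithm.

Separating a step function from a smooth one is an old idea. It appears in vision (Land and McCann 1971), publication bias (Hedges 1992) and regression discontinuity (Hahn, Todd, and van der Klaauw 2001; Porter and Yu 2015). Vinas and Amini (2023) study the role of connectivity in such decompositions, and our Lemma 1 is an elementary instance of this idea. One-dimensional rates for integrals over a known hypersurface appear in Chen and Gao (2025). Our estimator uses pairwise tests over a net, following Birgé (1983), and our lower bound uses the standard $\chi^2$ method for mixtures (Tsybakov 2009). To our knowledge, the identifiability theory for unknown kernels and its sharp sample complexity are new.

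The Background section fixes notation. The Theoretical Framework section treats identifiability, and the Estimation Algorithm section treats finite samples. Supporting lemmas are in the Appendix.

## Background

The unlabeled density and the posterior are

$$f=\alpha f_1+(1-\alpha)f_0,\qquad \eta=\alpha f_1/f,$$

where $\alpha\in(0,1)$ is the class prior and $f_1,f_0$ are the class-conditional densities. Densities are taken with respect to a $\sigma$-finite measure on $\mathcal X$. Relations between them hold almost everywhere, and the support of $g$ is $\{g>0\}$. The largest proportion of $g$ contained in $f$ is

$$a_f^g=\operatorname*{ess\,inf}_{\{g>0\}} f/g .$$

We call $f_0$ irreducible with respect to $g$ if $a_{f_0}^g=0$. Ordinary irreducibility is the case $g=f_1$, and is equivalent to $\operatorname{ess\,sup}\eta=1$.

The labeled positives have density $f_1'$. For a family of densities $\Phi=\{\phi_i\}_{i=1}^K$ with convex hull $\mathcal M_\Phi$, Jain et al. (2020) make three assumptions.

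- **Mixing bias:** $f_1'=\sum_i r_i\phi_i$ and $f_1=\sum_i\gamma_i\phi_i$ belong to $\mathcal M_\Phi$.
- **Disjoint kernel support:** the supports of the $\phi_i$ are pairwise disjoint.
- **$\phi$-irreducibility:** $a_{f_0}^{\phi_i}=0$ for every $i$.

For known $\Phi$, their Theorem 1 shows that each mixture with $f_0\notin\mathcal M_\Phi$ has exactly one $\phi$-irreducible parametrization $(\alpha^*,f_1^*,f_0^*)$. Without irreducibility, the possible priors form the interval $(0,\alpha^*]$.

### Estimation Procedures

With unbiased positives, nearly parametric rates are available when a simple set contains only positives (Scott 2015). With biased positives, Jain et al. (2020) run an estimator for the unbiased problem in each k-means cluster. Their analysis applies when the clusters agree with the kernels, and does not give a rate.

## Theoretical Framework

### Assumptions for Identifiability

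Fix disjoint sets $\Omega_1,\dots,\Omega_J$, called regions. A *model* is a tuple $(\alpha,f_1,f_0,f_1',\Phi)$ with $\Phi$ finite and $f_0\notin\mathcal M_\Phi$ that satisfies mixing bias and disjoint kernel support. Each kernel is supported in one region, and each region has one of two specified types.

- A **resolved** region is the support of a single given kernel. Nothing is assumed about $\eta$ there.
- An **unresolved** region is a connected topological space whose nonempty open subsets are measurable and have positive measure. It is divided among an unknown number of kernels with arbitrary measurable supports and weights $r_i,\gamma_i>0$. On this region, $\eta$ has a continuous, strictly positive version.

On an unresolved region, the observed density ratio factors as

$$f_1'/f=s\,\eta,\qquad s=\frac{r_i}{\alpha\gamma_i}\ \text{ on the support of }\phi_i. \tag{1}$$

We call $s$ the selection function.

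Let $\psi_j$ be the given kernel if $\Omega_j$ is resolved, and the normalized restriction of $f_1$ to $\Omega_j$ otherwise. The "**regional irreducibility**" assumption is

$$a_{f_0}^{\psi_j}=0,\qquad j=1,\dots,J. \tag{2}$$

When every region is resolved, this is exactly the setting of Jain et al. (2020). When there is a single, unresolved region, no kernel is given and (2) is ordinary irreducibility.

### Identifiability

Let $\mathcal G^{\rm all}$ be the family of observable pairs $(f,f_1')$ indexed by all models. Let $\mathcal G^{\rm irr}$ be the family indexed by the models that satisfy (2).

**Theorem 1.** *For any choice of regions:*

1. *$\mathcal G^{\rm all}$ and $\mathcal G^{\rm irr}$ contain the same pairs.*
2. *$\mathcal G^{\rm irr}$ is identifiable. The pair $(f,f_1')$ determines every $\psi_j$, and each of its regionally irreducible models has parameters*
$$\alpha^*=\sum_j a_f^{\psi_j},\qquad f_1^*=\frac1{\alpha^*}\sum_j a_f^{\psi_j}\psi_j,\qquad f_0^*=\frac{f-\alpha^*f_1^*}{1-\alpha^*}.$$
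*The kernels are also determined, once kernels in the same region with equal values of $s$ are merged.*
3. *The priors of all models of a given pair form the interval $(0,\alpha^*]$.*
4. *$\mathcal G^{\rm all}$ is unidentifiable.*

*Proof.* By (1) and Lemma 1 (Appendix), the posteriors of two models of the same pair are proportional on each unresolved region. Since $\psi_j\propto\eta f\mathbb 1_{\Omega_j}$ there, all models of the pair share the same $\psi_j$. Put $a_j=a_f^{\psi_j}$.

Every model has $\alpha f_1=\sum_jc_j\psi_j$ for some $c_j\ge0$, with $c_j>0$ on unresolved regions. The regions are disjoint, so

$$(1-\alpha)\,a_{f_0}^{\psi_j}=a_j-c_j. \tag{3}$$

In particular, $c_j\le a_j$.

Conversely, fix one model, with kernels $\Phi$. We have $f\notin\mathcal M_\Phi$, since otherwise $f_0$ would be a density in the span of disjoint kernels, and hence in $\mathcal M_\Phi$. Take any nonzero vector $\tilde c$ with $0\le\tilde c_j\le a_j$ that is positive on unresolved regions. Define

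$$\tilde\alpha=\sum_j\tilde c_j,\qquad \tilde\alpha\tilde f_1=\sum_j\tilde c_j\psi_j\le f .$$

Then $\tilde f_1\in\mathcal M_\Phi$. Because $f\notin\mathcal M_\Phi$, we have $\tilde\alpha<1$, and the remaining density $\tilde f_0$ lies outside $\mathcal M_\Phi$. On each unresolved region the posterior has been multiplied by a positive constant. Thus $\tilde c$ defines another model of the pair.

- **Statement 1:** Choose $\tilde c_j=a_j$ and apply (3).
- **Statement 2:** By (3), assumption (2) forces $c_j=a_j$, which gives the formulas. Equation (1) then determines $s$. The merged kernels are the normalized restrictions of $f_1'$ to the level sets of $s$ in each unresolved region.
- **Statement 3:** Every prior satisfies $\sum_jc_j\le\alpha^*$. The choice $\tilde c_j=ta_j$ gives the prior $t\alpha^*$ for any $t\in(0,1]$.
- **Statement 4:** This follows because the interval in Statement 3 has more than one point. □

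We next examine how far the assumptions can be weakened.

**Theorem 2.** *Let $\mathcal X=(0,1)^d$, with Lebesgue measure, be a single unresolved region.*

1. *Suppose continuity is dropped and all three assumptions of Jain et al. (2020) are imposed, with $\Phi$ unknown. For every pair in $\mathcal G^{\rm all}$, the set of compatible priors is exactly $[a_f^{f_1'},1)$.*
2. *If kernels may overlap, then (2) does not identify the prior, even with at most two kernels and an infinitely differentiable posterior.*
3. *If countably many kernels are allowed, Theorem 1 holds for locally Lipschitz posteriors. For every $\beta<1$, its second statement fails for $\beta$-Hölder posteriors.*

*Proof.*

- **Statement 1:** Let $P$ be the law with density $f_1'$. Put $q=f/f_1'$ and $a=a_f^{f_1'}\in(0,1)$. The kernels must be the normalized restrictions of $f_1'$ to the cells of a finite partition $B=\{B_i\}$. They satisfy $\phi$-irreducibility exactly when $\alpha f_1=(\operatorname{ess\,inf}_{B_i}q)f_1'$ on each $B_i$. The compatible priors are therefore the values below 1 of
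$$\alpha(B)=\sum_iP(B_i)\operatorname*{ess\,inf}_{B_i}q\ \ge a .$$
The trivial partition gives $a$.

  Now partition by the non-null level sets of $q_k=a+2^{-k}\lfloor2^k\min(q-a,k)\rfloor$, and call the lowest one $B_1$. Then $\alpha(B)\ge\int q_k\,dP$, which tends to 1 as $k\to\infty$. Given $t\in(0,1]$, keep in each other cell the fraction $t$ of its mass on which $q$ is smallest, and move the rest to $B_1$. This is possible because $P$ has no atoms. No essential infimum changes, so the new value is $a+t(\alpha(B)-a)$. These values cover $(a,1)$.

- **Statement 2:** Take $f\equiv1$, $\eta(x)=(1+x_1)/2$ and $f_1'=f_1$. For a continuous nondecreasing $H$ with $H(0)=0$ and $H(1)=1$, put
$$\tilde\eta(x)=\eta(x)\,\frac{1+H(x_1)}2,\qquad \tilde\alpha=\int\tilde\eta<\alpha,\qquad \tilde f_1=\tilde\eta/\tilde\alpha .$$
Both posteriors have supremum 1, and $1/2\le\tilde f_1/f_1'\le2$. Hence $\tilde f_1$ and $f_1'$ are both mixtures, with positive weights, of the densities $(4\tilde f_1-f_1')/3$ and $(4f_1'-\tilde f_1)/3$. Choosing $H(x)=x$ gives two smooth models of one pair with different priors.

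- **Statement 3:** For locally Lipschitz posteriors, use the second part of Lemma 1 in the proof of Theorem 1. For $\beta<1$, use the preceding example with $H$ the Cantor function of the symmetric Cantor set with contraction ratio $2^{-1/\beta}$. This function is $\beta$-Hölder, and it is constant on each of countably many intervals of total length 1. The ratio $f_1'/\tilde f_1$ is constant on each corresponding slab, so the restrictions of $\tilde f_1$ to the slabs serve as disjoint kernels. □

## Estimation Algorithm

Our estimator first finds the selection function up to a constant factor, by rejecting candidates that leave jumps in the corrected density ratio. It then finds that factor from the maximum of the corrected ratio.

Let $\mathcal X=[0,1]^d$ be a single unresolved region, and write $|D|$ for Lebesgue measure. All cubes are axis-parallel. Fix $\beta>0$, $A>1$, an integer $K$, and a class $\mathcal B$ of measurable sets with finite VC dimension. Put $\ell=\lceil\beta\rceil-1$. For $\rho\in[0,1/8]$, let $\mathcal G_\rho$ consist of the models with the following properties.

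- (a) $1/A\le f\le A$.
- (b) $1/A\le s\le A$, and $s$ is constant on each cell of a partition of $\mathcal X$ into at most $K$ members of $\mathcal B$.
- (c) $\eta\ge1/A$. Its derivatives up to order $\ell$ are bounded by $A$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $A$.
- (d) $\eta=1$ on some cube of side $\rho$ in $\mathcal X$.

For $\rho=0$, condition (d) is ordinary irreducibility. We assume no smoothness of $f$, no minimum cell size and no minimum gap between the values of $s$. Condition (b) covers the partitions produced by k-means and by decision trees.

We observe independent i.i.d. samples $\mathbb C$ of size $n$ from $f_1'$ and $\mathbb M$ of size $m$ from $f$. Their empirical means are $P_n$ and $F_m$. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d,\beta,A,K$ and the VC dimension.

### Partitioning the Data

Divide $\mathcal X$ into grid cubes of side $h$, where $1/h\ge2$ is an integer. Set

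$$\delta=h^\beta,\qquad R=h\max\{1,\lfloor\rho/h\rfloor-1\},\qquad \mathcal E_0=\delta^2hR^{d-1},\qquad\tau=h\mathcal E_0 .$$

Then $R\ge h$ and $(\rho+h)/4\le R\le\rho+h$.

Let $\mathcal S$ be a maximal $\tau$-separated subset, in $L^1$, of the functions satisfying (b). The $L^1$ covering numbers of a VC class are polynomial in the inverse radius (Haussler 1995). Covering the $K$ cells and the $K$ values separately gives $\log|\mathcal S|\le C\log(1/h)$.

A *window* is a cube $Q$ of side $2h$ made of grid cubes. Let $x_Q$ be its center. Let $e_Q$ be the vector of monomials of degree at most $\ell$ in $(x-x_Q)/h$, set to zero outside $Q$. Put $\hat\Gamma_Q=F_m(e_Qe_Q^\top)/|Q|$.

For a ratio $\zeta=t'/t$ of members of $\mathcal S$, let $o_Q^2$ be the variance of $\zeta$ under the uniform law on $Q$. With the constants $\lambda\ge1$ and $\kappa>0$ of Lemma 3, call $Q$ *active* if $o_Q\ge\lambda\delta$. Define

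$$\mathcal E(\zeta)=\sum_{Q\text{ active}}|Q|\,o_Q^2,\qquad T_\zeta=\sum_{Q\text{ active}}(\zeta-\hat p_Q)\mathbb 1_Q,$$

where $\hat p_Q=e_Q^\top\hat\Gamma_Q^{-1}F_m(e_Q\zeta)/|Q|$ is the least squares polynomial fit to $\zeta$ on the unlabeled points in $Q$.

Reject $t\in\mathcal S$ if, for some $t'\in\mathcal S$, the ratio $\zeta=t'/t$ satisfies

$$\mathcal E(\zeta)\ge\mathcal E_0\quad\text{and}\quad P_n(T_\zeta/t)\ge2\kappa\,\mathcal E(\zeta). \tag{4}$$

**Algorithm 1.** Class prior estimation with unknown kernels.

1. Choose any $\hat s\in\mathcal S$ that is not rejected by (4).
2. If $\rho\ge2h$, let
$$\hat z=\max_D\frac{P_n(\mathbb 1_D/\hat s)}{F_m(\mathbb 1_D)},$$
where $D$ ranges over cubes of side $R$ made of grid cubes. Otherwise let
$$\hat z=\max_Q\max_{x\in Q}\ e_Q(x)^\top\hat\Gamma_Q^{-1}P_n(e_Q/\hat s)/|Q| .$$
3. Return $\hat\alpha=P_n(1/\hat s)/\hat z$. If any step is undefined, return $1/2$.

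### Sample Complexity

Define

$$N(\varepsilon,\rho)=\frac{\log(1/\varepsilon)}{\varepsilon^{2+1/\beta}\,(\rho+\varepsilon^{1/\beta})^{d-1}} .$$

**Theorem 3.** *There are constants $c,C,\varepsilon_0>0$ such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and $\rho\in[0,1/8]$.*

1. *Let $n\ge CN(\varepsilon,\rho)$ and $m\ge CN(\varepsilon,0)$. For a suitable $h\asymp\varepsilon^{1/\beta}$ and every model in $\mathcal G_\rho$, Algorithm 1 satisfies $|\hat\alpha-\alpha|\le\varepsilon$ with probability at least $9/10$. On the same event, the density proportional to $f_1'/\hat s$ is within $\varepsilon$ of $f_1$ in $L^1$.*
2. *Suppose $A$ exceeds a constant depending on $d$ and $\beta$, and every cube in $\mathcal X$ is a cell of a partition allowed by (b). If $\min(n,m)\le cN(\varepsilon,\rho)$, then every estimator errs by more than $\varepsilon$ with probability at least $1/4$ on some model in $\mathcal G_\rho$.*
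3. *For $\rho=0$, the conclusion of Statement 2 holds even if the positives are known to be unbiased.*

The condition on cubes holds for Voronoi partitions and decision trees when $K\ge2d+1$.

For $\rho=0$ and $k=\min(n,m)$, the optimal error is therefore of order $(\log k/k)^{\beta/(2\beta+d)}$, so unknown bias costs only a constant factor. For fixed $\rho>0$ and enough unlabeled data, the optimal error is of order $(\log n/n)^{\beta/(2\beta+1)}$.

*Proof.*

**Statement 1.** Let $\Lambda=C_0\log(1/h)$. For $|g|\le C$ and a sample of size $k$ from either density, Bernstein's inequality bounds the error of the empirical mean of $g$ by

$$C\left(\sqrt{\frac{\Lambda\int g^2}{k}}+\frac\Lambda k\right) \tag{5}$$

with probability at least $1-2e^{-\Lambda}$. Here and in Lemma 3, we apply (5) to at most $C|\mathcal S|^2h^{-d}$ functions. Each is deterministic or, for $P_n$, depends only on $\mathbb M$. Bounds involving $\hat s$ are taken over all members of $\mathcal S$. For large $C_0$, all these bounds hold together with probability at least $9/10$, and we work on that event.

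We show that both errors are $O(\delta)$ when $h$ is small and

$$n\ge C_1\Lambda/\mathcal E_0,\qquad m\ge\Lambda/(\delta^2h^d), \tag{6}$$

for a large constant $C_1$. The statement follows by choosing $h$ so that $\delta$ is comparable to a small multiple of $\varepsilon$.

*Selection function.* Choose $s^\circ\in\mathcal S$ with $\|s-s^\circ\|_1\le\tau$. Let $\zeta=t'/t$ have $\mathcal E(\zeta)\ge\mathcal E_0$. By (1), (5) and Lemma 3,

$$\left|P_n(T_\zeta/t)-\int T_\zeta\frac{s^\circ}{t}\eta f\right|\le C\left(\sqrt{\frac{\Lambda\mathcal E(\zeta)}n}+\frac\Lambda n+\tau\right)<\kappa\mathcal E(\zeta)$$

for large $C_1$ and small $h$.

If $t=s^\circ$, Lemma 3 bounds the integral by $\kappa\mathcal E(\zeta)$, so $s^\circ$ is never rejected. If $t'=s^\circ$, the integral is at least $4\kappa\mathcal E(\zeta)$, so $t$ is rejected. Thus $\hat s$ exists and $\mathcal E(s^\circ/\hat s)<\mathcal E_0$.

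Lemma 4, the Cauchy–Schwarz inequality and $\tau\le\delta R^d$ now give $z\in[A^{-2},A^2]$ such that

$$\int_D|s/\hat s-z|\le C\delta|D| \tag{7}$$

for every union $D$ of grid cubes with $|D|\ge R^d$. Taking $D=\mathcal X$ gives $\|f_1'/\hat s-z\alpha f_1\|_1=O(\delta)$. Since $\alpha\ge1/A$, this proves the claim about $f_1$.

*Scale.* For such $D$, (6) implies that $n|D|$ and $m|D|$ are at least $\Lambda/\delta^2$. Hence (5) and (7) give

$$P_n(g/\hat s)=z\int g\eta f+O(\delta|D|) \tag{8}$$

for each function $g$ in steps 2 and 3, with $D$ its supporting cube. In particular, $P_n(1/\hat s)=z\alpha+O(\delta)$. It remains to show that $\hat z=z+O(\delta)$.

If $\rho\ge2h$, each ratio in step 2 equals $z\int_D\eta f/\int_Df+O(\delta)$. The weighted average of $\eta$ is at most 1. It equals 1 for some $D$, because the cube in (d) contains a grid-aligned cube of side $R$.

If $\rho<2h$, then $R=h$. By Taylor's theorem, $\eta=e_Q^\top\theta_Q+O(\delta)$ on each window, with $\theta_Q$ bounded. By (8) and Lemma 3,

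$$P_n(e_Q/\hat s)/|Q|=z\hat\Gamma_Q\theta_Q+O(\delta).$$

The polynomial in step 2 therefore equals $z\eta+O(\delta)$ uniformly on $Q$. Since $\max\eta=1$, we again have $\hat z=z+O(\delta)$.

**Statement 2.** In this part, put $\delta=11\varepsilon$, $h=\delta^{1/\beta}$ and $R=\rho+h\le1/6$. Fix a smooth, nonconstant $\eta_0$ with values in $[1/2,1]$ that equals 1 where $x_1\le1/2$. The reference model has $f\equiv1$, posterior $\eta_0$, prior $\alpha_0=\int\eta_0$ and unbiased positives.

Place $\lfloor1/(6R)\rfloor$ nonoverlapping cubes of side $3R$ in $[0,1/2]^d$. Inside each, take the concentric cubes of sides $\rho+2kh$, for $0\le k<\lfloor R/h\rfloor$. List all these inner cubes as $D_1,\dots,D_M$, so that $M\ge1/(24h)$. The shells of width $h$ surrounding the $D_j$ are disjoint up to null sets, and each has volume at most $ChR^{d-1}$.

Let $\chi_j$ be a smooth function with values in $[0,1]$ that equals 1 on $D_j$ and vanishes beyond its shell. A product of one-dimensional cutoffs has derivatives of order $k$ bounded by $Ch^{-k}$ for $k\le\ell+1$, so $\delta\chi_j$ has bounded $\beta$-Hölder norm. Define

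$$\eta_j=\eta_0(1-\delta+\delta\chi_j),\qquad \sigma_j=\mathbb 1_{D_j}+\frac{\mathbb 1_{\mathcal X\setminus D_j}}{1-\delta}.$$

Then $\eta_j$ satisfies (c) and (d) for large $A$. Moreover,

$$\sigma_j\eta_j=\eta_0(1+w_j),$$

where $0\le w_j\le2\delta$ and $w_j$ vanishes outside the $j$th shell.

We use two families of alternatives in $\mathcal G_\rho$. Both have posterior $\eta_j$ and selection function proportional to $\sigma_j$.

- In the first, $f\equiv1$ and $f_1'\propto\eta_0(1+w_j)$. Only the labeled law differs from the reference.
- In the second, $f\propto(1+w_j)^{-1}$ and $f_1'\propto\eta_0$. Only the unlabeled law differs.

The prior in the first family is $\int\eta_j\le\alpha_0-\delta/4$. The prior in the second differs from this by $O(\delta h)$. For small $\varepsilon$, both are at most $\alpha_0-\delta/5<\alpha_0-2\varepsilon$.

Use the family that changes the smaller sample, of size $k=\min(n,m)$. The changed densities have the form $g_j=g_0(1+v_j)/(1+\mu_j)$, where $\mu_j=\int v_jg_0$. The $v_j$ have a common sign, satisfy $|v_j|\le2\delta$, and are supported on the disjoint shells. Hence, for $i\ne j$,

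$$\int\frac{g_ig_j}{g_0}=\frac{1+\mu_i+\mu_j}{(1+\mu_i)(1+\mu_j)}\le1,\qquad \int\frac{g_j^2}{g_0}\le1+C\delta^2hR^{d-1}.$$

It follows that

$$\chi^2\Big(\frac1M\sum_jg_j^{\otimes k},\ g_0^{\otimes k}\Big)\le\frac1M\exp\big(Ck\delta^2hR^{d-1}\big)\le1$$

when $k\le cN(\varepsilon,\rho)$. The total variation distance between the reference and the mixture of alternatives is then at most $1/2$. The error probabilities of the test $|\hat\alpha-\alpha_0|>\varepsilon$ therefore sum to at least $1/2$. So the estimator fails with probability at least $1/4$ under the reference or under some alternative.

**Statement 3.** When $\rho=0$, each $D_j$ is a point. Each $\sigma_j$ is then constant almost everywhere, so all the models above are unbiased. □

## Conclusions and Future Work

With unknown kernels, the assumptions of Jain et al. (2020) bound the class prior only from below. A continuous posterior restores identifiability and needs just one irreducibility condition per connected region. Under conditions (a)–(d), the bias can be learned and the prior estimated from an optimal number of labeled examples.

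The required number of unlabeled examples is shown to be optimal when $\rho=O(\varepsilon^{1/\beta})$ or $d=1$. We do not determine it in the other cases. Algorithm 1 also uses the constants of the model class and searches a net whose size is a high-degree polynomial in $1/\varepsilon$. A practical, adaptive version remains to be developed and tested.

## Appendix

**Lemma 1.** *Let $\eta,\tilde\eta$ be continuous and positive on an unresolved region $\Omega$. Suppose $s\eta=\tilde s\tilde\eta$ almost everywhere, where $s,\tilde s$ are positive and take finitely many values. Then $\tilde\eta/\eta$ is constant. The same holds for countably many values if $\Omega\subseteq\mathbb R^d$ is open, the measure is Lebesgue measure, and $\eta,\tilde\eta$ are locally Lipschitz.*

*Proof.* The continuous function $\theta=\tilde\eta/\eta$ lies almost everywhere in a finite set $Z$. The set $\{\theta\notin Z\}$ is open and null, hence empty. Connectedness makes $\theta$ constant.

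In the second case, $\theta$ is locally Lipschitz, so its gradient vanishes almost everywhere on each level set (Evans and Gariepy 1992, Section 3.1). Countably many level sets cover almost all of $\Omega$. Thus $\nabla\theta=0$ almost everywhere, and $\theta$ is constant. □

**Lemma 2.** *If $\zeta$ takes at most $K^2$ values on a cube $Q$ and has variance $o_Q^2$ there, then every polynomial $p$ of degree at most $\ell$ satisfies $\int_Q(\zeta-p)^2\ge c|Q|o_Q^2$.*

*Proof.* Rescale $Q$ to the unit cube. For a polynomial $q$ of degree at most $\ell$ with $\|q\|_2=1$, let

$$\omega(q)=\inf\Big\{\int_Uq^2:\ U\subseteq Q,\ |U|\ge K^{-2}\Big\}.$$

This is positive because the zero set of $q$ is null. It is continuous because $|\omega(q)-\omega(q')|\le\|q^2-q'^2\|_1$. By compactness, $\omega\ge c$.

The function $\zeta$ takes some value $z$ on a set $U$ with $|U|\ge K^{-2}$. Therefore

$$\|p-z\|_2\le C\|(p-z)\mathbb 1_U\|_2\le C\|p-\zeta\|_2,$$

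and $o_Q\le\|\zeta-z\|_2\le(1+C)\|\zeta-p\|_2$. □

**Lemma 3.** *There are constants $\kappa>0$ and $\lambda\ge1$ with the following property. Suppose $h$ is small, $m\ge\Lambda/(\delta^2h^d)$, and the bounds (5) hold for $F_m$. For every window, with $\Gamma_Q=\int e_Qe_Q^\top f/|Q|$, we have $\hat\Gamma_Q=\Gamma_Q+O(\delta)$ and $\|\hat\Gamma_Q^{-1}\|\le C$. For every ratio $\zeta$ of members of $\mathcal S$,*

$$|T_\zeta|\le C,\qquad\int T_\zeta^2\le C\mathcal E(\zeta),\qquad\int T_\zeta\eta f\le\kappa\mathcal E(\zeta),\qquad\int T_\zeta\zeta\eta f\ge4\kappa\mathcal E(\zeta).$$

*Proof.* Constants in this proof do not depend on $\lambda$. Fix $Q$ and write $\langle g\rangle=\int_Qgf/|Q|$. For the bounded functions used below, (5) gives

$$\big|F_m(g\mathbb 1_Q)/|Q|-\langle g\rangle\big|\le C\big(\delta\langle g^2\rangle^{1/2}+\delta^2\big). \tag{9}$$

By (a), the eigenvalues of $\Gamma_Q$ lie in $[c,C]$. Applying (9) to its entries proves the first claim.

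Now let $Q$ be active. Let $p_Q$ minimize $\langle(\zeta-p)^2\rangle$ among polynomials of degree at most $\ell$, and put $g=\zeta-p_Q$. Then $|g|\le C$ on $Q$ and $\langle ge_Q\rangle=0$. By (a) and Lemma 2,

$$c\,o_Q^2\le\langle g^2\rangle\le A\,o_Q^2 .$$

Apply (9) to the entries of $ge_Q$. Since $o_Q\ge\delta$,

$$\hat p_Q-p_Q=e_Q^\top\hat\Gamma_Q^{-1}F_m(ge_Q)/|Q|=O(\delta o_Q)$$

uniformly on $Q$. Thus $\hat g=\zeta-\hat p_Q$ is bounded and $\int_Q\hat g^2\le C|Q|o_Q^2$.

Subtracting the Taylor polynomial of $\eta$ shows that $\langle g\eta\rangle=O(\delta o_Q)$. Let $\bar\zeta$ be the mean of $\zeta$ under the uniform law on $Q$. Orthogonality gives

$$\langle g\zeta\eta\rangle=\bar\zeta\langle g\eta\rangle+\eta(x_Q)\langle g^2\rangle+\big\langle g(\zeta-\bar\zeta)(\eta-\eta(x_Q))\big\rangle .$$

The last term is $O(h^{\min(\beta,1)}o_Q^2)$. For small $h$, we obtain constants $c_1,C_2>0$ such that

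$$\langle\hat g\eta\rangle\le C_2\delta o_Q,\qquad\langle\hat g\zeta\eta\rangle\ge c_1o_Q^2-C_2\delta o_Q .$$

Choose $\kappa=c_1/5$ and $\lambda=\max(1,C_2/\kappa)$, so that $C_2\delta o_Q\le\kappa o_Q^2$. Multiplying by $|Q|$ and summing over active windows proves the last two inequalities. The first two follow because the windows have bounded overlap. □

**Lemma 4.** *If $\zeta$ takes at most $K^2$ values and $\mathcal E(\zeta)\le\mathcal E_0$, then there is $z\in[\min\zeta,\max\zeta]$ such that*

$$\int_D(\zeta-z)^2\le C\delta^2|D|$$

*for every union $D$ of grid cubes with $|D|\ge R^d$.*

*Proof.* List the values as $z_1<\dots<z_k$, and write

$$\zeta=z_1+\sum_{i<k}(z_{i+1}-z_i)\mathbb 1_{\{\zeta>z_i\}} .$$

By the triangle inequality, it suffices to find, for each summand $\Delta\mathbb 1_U$, a number $b\in\{0,1\}$ independent of $D$ such that

$$\Delta^2\int_D(\mathbb 1_U-b)^2\le C\delta^2|D|. \tag{10}$$

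This is immediate if $\Delta^2\le2^{d+2}\lambda^2\delta^2$, so assume otherwise. The summand is a 1-Lipschitz function of $\zeta$, so its variance on $Q$ is at most $o_Q^2$. Hence, if $U$ and its complement each occupy at least a fraction $\nu$ of $Q$,

$$o_Q^2\ge\Delta^2\nu/2. \tag{11}$$

Color each grid cube $I$ with the majority value of $\mathbb 1_U$ on it, breaking ties arbitrarily. Let $\nu_I\le1/2$ be the fraction of $I$ that disagrees with its color. Let $b$ be a most frequent color. A point where $\mathbb 1_U\ne b$ either disagrees with its cube's color or lies in a cube of the other color. We bound the two contributions separately.

For the first, choose a window $Q(I)\supseteq I$. By (11), $\Delta^2\nu_I\le2^{d+1}o_{Q(I)}^2$. Each window is chosen at most $2^d$ times. Separating inactive from active windows gives

$$\Delta^2\sum_{I\subseteq D}\nu_Ih^d\le C\big(\lambda^2\delta^2|D|+\mathcal E(\zeta)\big)\le C\delta^2|D|,$$

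where we used $\mathcal E_0\le\delta^2R^d\le\delta^2|D|$.

For the second, let $L$ be the number of cubes of the other color, and assume $L\ge1$. In a $d$-dimensional cubic grid, a set of $L$ vertices containing at most half of all vertices has at least $cL^{(d-1)/d}$ boundary edges (Bollobás and Leader 1991). Each adjacent pair of cubes lies in a window, and each window contains boundedly many pairs. Thus at least $cL^{(d-1)/d}$ windows contain both colors.

By (11), each of these windows has $o_Q^2\ge2^{-d-2}\Delta^2$, and is therefore active. Consequently

$$\Delta^2h^dL^{(d-1)/d}\le C\mathcal E_0=C\delta^2hR^{d-1}.$$

With $y=Lh^d/R^d$, this reads $\Delta^2y^{(d-1)/d}\le C\delta^2$. The volume of these $L$ cubes inside $D$ is at most

$$\min(Lh^d,|D|)\le|D|\min(y,1)\le|D|\,y^{(d-1)/d}.$$

Their contribution is therefore also at most $C\delta^2|D|$, which proves (10). □
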